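# Directional Convergence and Saddle-to-Saddle Dynamics in Deep ReLU Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the entire gradient flow trajectory of fully connected ReLU networks of any depth, trained on any finite data set. The flow is not assumed to be unique or bounded, and no constant depends on the widths of the layers. First, the total angle through which the weights turn, from initialization to infinite time, is bounded in terms of the depth and the number of examples. Second, training from small initialization follows saddle-to-saddle dynamics: the loss descends a staircase whose levels come from one finite list, shared by all widths. For square loss and almost all labels, the predictions on the plateaus also come from one finite list, and below a width-independent loss threshold the flow converges exponentially to a global minimum. The results extend to infinitely wide networks.

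## 1 Introduction

Networks trained from small initialization show two regular patterns. Their weights settle in direction while still small (Maennel et al., 2018). Later, their loss alternates between long plateaus and fast drops, a behavior called *saddle-to-saddle dynamics* (Jacot et al., 2021; Kunin et al., 2025).

Kumar & Haupt (2024) proved directional convergence near the origin and near certain saddles for two-homogeneous networks, under a uniqueness assumption. They asked about deeper networks, non-unique flows and the entire trajectory. Their later work reaches the first saddle after the origin for deep networks with locally Lipschitz gradients, which excludes ReLU (Kumar & Haupt, 2025a). Bantzis et al. (2025) analyze the first escape for deep ReLU networks.

Entire trajectories are understood in special models, such as diagonal linear networks (Pesme & Flammarion, 2023) and two-layer ReLU networks on orthogonal inputs (Boursier et al., 2022; Town et al., 2026). Kumar & Haupt (2025b) list saddle-to-saddle dynamics throughout training, particularly for deeper networks, as open.

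For one fixed architecture and bounded trajectories, a staircase limit follows from a standard compactness argument. Both restrictions matter. Weights can diverge, as they do under logistic loss. Also, the usual bounds on the number of plateaus and on path length grow with the number of weights, so they cannot explain why very wide networks train in a simple way. We remove both restrictions.

## 2 Our Contributions

Consider a ReLU or Leaky-ReLU network of depth $L$, trained on $n$ examples. The following statements hold for every solution of the flow, uniformly over all widths.

- **Directional convergence (Theorem 5.1).** The normalized weights trace a curve whose length is bounded independently of the data, the input dimension and the initialization. As a consequence, all of training takes place near one subspace of bounded dimension (Corollary 5.3).
- **Saddle-to-saddle dynamics (Theorem 5.4).** Training consists of boundedly many plateaus, whose levels belong to a finite set determined by the data and the depth. The transitions between them take a vanishing fraction of the time. Saddles at infinity are allowed.
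- **Finitely many predictions (Theorem 5.6).** For square loss and almost all labels, each level corresponds to one vector of training predictions. Near zero loss, convergence is exponential, with no assumption on the tangent kernel.

The closest results on directions are the following. Ji & Telgarsky (2020) prove that the direction has finite length for homogeneous networks once the data are separated, and they note that their theorems do not handle infinite width. Do et al. (2026) prove finite spherical length for gradient trajectories of any definable $C^1$ potential, extending Kurdyka et al. (2000). Such trajectories are also non-oscillating (arXiv:2612.33902). Kranz et al. (2025) show that the loss of a definable network converges to one of finitely many values. These works concern a parameter space of fixed dimension. Ours covers all widths at once, including infinite width.

Our main tool replaces a wide network, at one instant, by a network of width at most $10n^2$ with the same outputs and an isometric copy of the gradient. Jacot et al. (2022) used Carathéodory's theorem on activation covariances to bound the width needed by regularized deep networks. We add the backward pass to their idea, which makes it applicable to dynamics.

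We also use several known devices: the level-set argument of Kurdyka (1998), control functions as in Kurdyka et al. (2000), asymptotic critical values (D'Acunto, 2000), and a dimension count in the spirit of Drusvyatskiy & Lewis (2013).

## 3 Preliminaries

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. An *arc* is a locally absolutely continuous curve. The Clarke subdifferential is written $\partial$.

Fix an o-minimal structure containing the exponential function (Wilkie, 1996). Sets or maps that depend on finitely many real parameters are *uniformly definable* if they are the fibers of one definable set or map. "Boundedly many" means that the bound is independent of the parameters. We use two standard facts (van den Dries & Miller, 1996).

**(O1) Choice.** A definable family of nonempty sets has a definable selection.

**(O2) Cells.** Take finitely many uniformly definable subsets of $\mathbb R$ or $\mathbb R^2$, and maps on them. There is a uniformly definable partition into boundedly many $C^2$ cells, compatible with the sets, on which the maps are $C^2$.

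- In $\mathbb R$, the cells are points and open intervals, and each coordinate of the maps can be taken monotone on each interval.
- In $\mathbb R^2$, the cells are points, vertical intervals, graphs over open intervals, and open *bands* $\{(s,c):s\in I,\ c_-(s)<c<c_+(s)\}$, where $c_\pm$ may be infinite.

In particular, a definable function of one variable has a possibly infinite limit at $+\infty$. Also, for uniformly definable maps $\gamma$ and $\lambda$ of one variable, with $0\le\lambda\le1$,

$$\int\|\gamma'\|\le C\sup\|\gamma\|,\qquad \sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}\lambda\le C\Big(1+\int\lambda\Big).\tag{1}$$

## 4 Problem Setup

Let $\sigma(z)=\max(z,\alpha z)$ with $\alpha\in[0,1]$, and let $L\ge2$. The weights are $w=(W_1,\dots,W_L)$, where $W_l\in\mathbb R^{m_l\times m_{l-1}}$, $m_0=d$ and $m_L=1$. For inputs $X=[x_1,\dots,x_n]$, the forward pass is

$$H_0=X,\qquad Z_l=W_lH_{l-1},\qquad H_l=\sigma(Z_l)\quad(l<L).$$

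The vector of predictions is $\mathcal H(w)=Z_L^\top$. For labels $y\in\mathbb R^n$, the training loss is $\mathcal L(w)=\sum_i\ell(\mathcal H_i(w),y_i)$.

**Assumption 1.** The loss $\ell$ is non-negative, definable, and $C^1$ in its first argument.

Square, logistic and exponential losses qualify. We measure the scale of the weights by

$$\rho(w)=\max_l\|W_l\|_{\rm op}.$$

This is the appropriate scale at large width. An $m\times m$ matrix with independent $N(0,\delta^2/m)$ entries has spectral norm about $2\delta$, but Frobenius norm about $\delta\sqrt m$.

For $\xi\in\mathbb R^n$, a *backward pass* consists of matrices $B_l\in\mathbb R^{m_l\times n}$ such that $B_L=\xi^\top$ and, for $l<L$,

$$G_l=W_{l+1}^\top B_{l+1},\qquad (B_l)_{ji}=\sigma'\big((Z_l)_{ji}\big)\,(G_l)_{ji}\quad\text{whenever }(Z_l)_{ji}\ne0.\tag{2}$$

The entries of $B_l$ at kinks are unconstrained. Let $\mathcal G(w;\xi)$ be the set of resulting vectors $g=(B_lH_{l-1}^\top)_{l\le L}$. We write $\mathcal G(w)$ when $\xi_i=\ell'(\mathcal H_i(w),y_i)$.

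**Definition 4.1.** A *gradient flow* is an arc on $[0,\infty)$ with $\dot w\in-\mathcal G(w)$ almost everywhere.

By Lemma A.1, this includes every *Clarke flow*, meaning every solution of $\dot w\in-\partial\mathcal L(w)$. It also includes every convention for $\sigma'(0)$.

## 5 Main Results

### 5.1 Directional Convergence Throughout Training

**Theorem 5.1.** *There is a constant $C$, depending only on $n$, $L$, $\ell$ and $\sigma$, such that every gradient flow satisfies the following, whatever the widths, input dimension, data and initialization.*

*(i) For every $R>0$,*
$$\int_{\{t\,:\,\rho(w(t))\le R\}}\|\dot w\|\,dt\le CR.$$

*(ii) For every $\delta>0$ and every $\bar w$ with $\rho(\bar w)\le\delta$, the curve*
$$t\mapsto\frac{w(t)-\bar w}{\max\{\|w(t)-\bar w\|,\delta\}},\qquad t\ge0,$$
*has length at most $C$.*

Take $\bar w=0$ and let $\delta\downarrow0$. Then $w/\|w\|$ has length at most $C$. Training therefore splits into at most $1+C/\epsilon$ periods, in each of which the direction changes by at most $\epsilon$, however small the initialization. With $\bar w=w(0)$, the same holds for the update $w(t)-w(0)$ while its norm exceeds the spectral scale of the initialization.

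The theorem also describes these directions. If $\vartheta$ is the angle between $w$ and $\dot w$, then $\int\sin\vartheta\,\|\dot w\|/\|w\|\,dt\le C$. So the values of $\ln\|w\|$ attained with $\sin\vartheta\ge\epsilon$ form a set of measure at most $C/\epsilon$. At all other scales, $w$ is nearly parallel to a generalized gradient of the correlation between the network's outputs and the current residual. This is an approximate form of the KKT condition of Kumar & Haupt (2024).

#### 5.1.1 Proof Sketch of Theorem 5.1

Put $m_*=2n(4n+1)$ and $\kappa=2\sqrt{nL}$. Choose a linear map $U_0:\mathbb R^d\to\mathbb R^n$ that is isometric on the span of the inputs and zero on its orthogonal complement. The *reference network* has depth $L$, hidden widths $m_*$, inputs $U_0X$ and labels $y$. We denote its weights by $\omega$, and reuse the symbols $\mathcal H,\mathcal L,\mathcal G$.

**Lemma 5.2 (Width reduction).** *Let $w$ have any widths, and let $g\in\mathcal G(w;\xi)$. There is a linear map $\Pi$ into the weight space of the reference network such that*
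$$\mathcal H(\Pi w)=\mathcal H(w),\qquad \Pi g\in\mathcal G(\Pi w;\xi),$$
*and, for every weight vector $z$,*
$$\langle\Pi g,\Pi z\rangle=\langle g,z\rangle,\qquad\|\Pi z\|\le\min\{\|z\|,\kappa\rho(z)\}.$$

The map $\Pi$ changes with time, so it does not send trajectories to trajectories. It transfers only pointwise inequalities between the loss, the radius, and the radial and tangential parts of the gradient. Hence a theorem about trajectories in fixed dimension cannot simply be quoted.

Instead, we construct bounded functions of the radius and the loss alone. Each decreases at least in proportion to the angle swept, up to an error that is summable over all scales of the radius. The full proof is in Appendix B.

#### 5.1.2 A Corollary on Low-Dimensional Training

**Corollary 5.3.** *Let $\delta>0$ and $\rho(w(0))\le\delta$. Put $\Delta(t)=w(t)-w(0)$ and $M(t)=\max\{\delta,\max_{t'\le t}\|\Delta(t')\|\}$. For every $\epsilon\in(0,1)$, there are orthogonal projections $P_0,\dots,P_L$ of rank at most $C/\epsilon^3$ such that*
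$$\|\Delta_l(t)-P_l\Delta_l(t)P_{l-1}\|\le\epsilon M(t)\qquad\text{for all }l\text{ and all }t\ge0.$$
*Here $C$ depends only on $n$, $L$, $\ell$ and $\sigma$.*

The same projections work at every scale, from $\delta$ to infinity. Yaras et al. (2023) proved an exact statement of this kind for deep linear networks.

### 5.2 Saddle-to-Saddle Dynamics

Given a finite set $\mathcal V\subset\mathbb R$ and $\epsilon>0$, the *plateau* at $c_*\in\mathcal V$ is the set $\{t:|\mathcal L(w(t))-c_*|\le\epsilon\}$. It is an interval because the loss is monotone. The remaining times form at most $|\mathcal V|+1$ intervals, called *transitions*. Write $r(t)=\|w(t)-w(0)\|$.

**Theorem 5.4.** *There is $N$, depending only on $n$, $L$, $\ell$ and $\sigma$, such that each data set has a set $\mathcal V$ of at most $N$ levels with the following property. For every $\epsilon>0$ there is $K$ such that, for all widths and every gradient flow with $\rho(w(0))\le1$:*

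*(i) A transition starting at $t_0$ lasts at most $K(1+r(t_0))^2$, and $r\le2r(t_0)+K$ throughout it.*

*(ii) For every $T\ge K$, the transitions occupy at most $\epsilon T$ of the interval $[0,T]$.*

*(iii) On each plateau, the weights travel a distance of at most $\Psi_R(\epsilon)$ while $\rho(w)\le R$. The function $\Psi_R$ is independent of the widths and of the flow, and $\Psi_R(\epsilon)\to0$ as $\epsilon\to0$.*

*Moreover, $\mathcal V$ contains the limiting loss of every such flow, and every Clarke critical value at every width.*

Part (ii) does not follow from energy dissipation alone. Dissipation gives $r(t)^2=O(t)$, which would let a transition far from the origin last as long as all earlier training. The proof shows that the gradient in such a transition is almost tangential, so that $r(t)^2=o(t)$ uniformly.

In the limit of vanishing initialization, the width may grow at any rate.

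**Corollary 5.5.** *Let $w_j$ be gradient flows on the same data, with arbitrary widths and $\rho(w_j(0))\le\delta_j\to0$. Let $T_j\to\infty$. Along a subsequence, $\mathcal L(w_j(T_jt))$ converges pointwise to a non-increasing step function $f(t)$. Apart from its jumps, $f$ consists of at most $N$ open steps, with values in $\mathcal V$. Further:*

*(a) If $T_j=\delta_j^{2-L}$ for $L>2$, or $T_j=\ln(1/\delta_j)$ for $L=2$, then the first step has value $\mathcal L(0)$.*

*(b) Suppose $\rho(w_j(T_jt_0))$ stays bounded for some $t_0$ in a step. Then the distance traveled by $w_j(T_j\,\cdot)$ over any compact part of that step tends to zero. For fixed widths and Clarke flows, every limit point of $w_j(T_jt_0)$ is Clarke critical.*

### 5.3 Predictions on the Plateaus

**Theorem 5.6.** *Let $\ell(\hat y,y)=\frac12(\hat y-y)^2$, and fix $X$ and $L$. For Lebesgue almost every $y$, the following hold.*

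*(i) There is a set $\mathcal P\subset\mathbb R^n$, independent of the widths, that $p\mapsto\frac12\|p-y\|^2$ maps bijectively onto $\mathcal V$. For every $\epsilon>0$, the fraction of $[0,T]$ on which $\operatorname{dist}(\mathcal H(w(t)),\mathcal P)\ge\epsilon$ tends to zero as $T\to\infty$. This is uniform over all widths and all gradient flows with $\rho(w(0))\le1$.*

*(ii) There is $\eta>0$, independent of the widths, such that every gradient flow with $\mathcal L(w(t_0))\le\eta$ converges to a point of zero loss, and*
$$\mathcal L(w(t))\le\mathcal L(w(t_0))\exp\Big(-\frac{\eta\,(t-t_0)}{(1+\rho(w(t_0)))^2}\Big),\qquad t\ge t_0.$$

In Corollary 5.5, the predictions therefore converge locally in measure to the element of $\mathcal P$ with loss $f(t)$. Maennel et al. (2018) argued that two-layer networks with small initialization can reach only finitely many functions, whatever their size. Part (i) gives such a statement for the training predictions, at every depth and on every plateau.

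As an example, suppose the inputs are linearly independent, with dual vectors $x_i^*$. By (2), the inner product of the $i$th columns of $B_l$ and $Z_l$ does not depend on $l$. The $i$th column of $B_1$ is $g_1x_i^*$, so

$$|(\mathcal H_i-y_i)\,\mathcal H_i|\le\|x_i\|\,\|x_i^*\|\,\rho(w)\,\|g\|.$$

The construction in Appendix D then gives $p_i\in\{0,y_i\}$ for every $p\in\mathcal P$. On each limiting plateau, every example is either fitted exactly or ignored.

### 5.4 Infinite Width

Replace each hidden layer $\mathbb R^{m_l}$ by $L^2(\mu_l)$, for a $\sigma$-finite measure $\mu_l$. The $W_l$ are now bounded operators, (2) is required $\mu_l$-almost everywhere, and $w(t)-w(0)$ is an arc of Hilbert–Schmidt operators. For $L=2$ this includes the mean-field model.

**Proposition 5.7.** *Theorems 5.1, 5.4 and 5.6 hold for these flows with the same constants, provided that $w(0)-\bar w$ is Hilbert–Schmidt in Theorem 5.1(ii).*

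In particular, the update of an infinitely wide ReLU network either converges, or diverges in norm and converges in direction. Directional convergence is one of the hypotheses in the infinite-width analysis of Chizat & Bach (2020).

## 6 Conclusions and Future Directions

For deep ReLU networks, the total rotation of the weights, the number of plateaus and the effective dimension of training are all bounded independently of the width.

The results have three limitations. They do not say which levels a given run visits, or that it reaches zero loss. The limit in Corollary 5.5 is taken along subsequences. Finally, the constants come from o-minimality and may be very large in $n$ and $L$. Identifying the visited levels, and finding polynomial bounds for structured data, are natural next problems.

## References

- Bantzis, Simon, Jacot (2025). Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. Preprint.
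- Bayer, Teichmann (2006). The proof of Tchakaloff's theorem. *Proc. AMS*.
- Bolte, Pauwels (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*
- Boursier, Pillaud-Vivien, Flammarion (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*.
- Chizat, Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.
- D'Acunto (2000). Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. *Ann. Polon. Math.*
- Do, Jentzen, Kuckuck (2026). On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.
- van den Dries, Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.*
- Drusvyatskiy, Lewis (2013). Semi-algebraic functions have small subdifferentials. *Math. Program.*
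- Jacot, Ged, Şimşek, Hongler, Gabriel (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- Jacot, Golikov, Hongler, Gabriel (2022). Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. *NeurIPS*.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kranz, Gallon, Dereich, Jentzen (2025). SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.
- Kumar, Haupt (2024). Directional convergence near small initializations and saddles in two-homogeneous neural networks. *TMLR*.
- Kumar, Haupt (2025a). Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. *JMLR*.
- Kumar, Haupt (2025b). Learning neural networks by neuron pursuit. arXiv:2509.12154.
- Kunin et al. (2025). Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*.
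- Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*.
- Kurdyka, Mostowski, Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.*
- Maennel, Bousquet, Gelly (2018). Gradient descent quantizes ReLU network features. Preprint.
- *Non-oscillation of gradient trajectories for definable potentials* (2026). arXiv:2612.33902.
- Pesme, Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.
- Town, Boursier, Lewis, Englert, Lazic (2026). Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097.
- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*.
- Yaras et al. (2023). The law of parsimony in gradient descent for learning deep linear networks. Preprint.

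## Appendix A. Preliminary Lemmata

All definable constructions below concern the reference network. Their parameters are $U_0X\in\mathbb R^{n\times n}$, $y$, and scalars such as $\delta,R,\eta$. The letter $C$ denotes constants independent of these parameters, and may change from line to line.

The first lemma is a chain rule of the type studied by Bolte & Pauwels (2021).

**Lemma A.1.** *Along any arc $w(t)$, for almost every $t$,*
$$\Big\langle\xi,\frac{d}{dt}\mathcal H(w)\Big\rangle=\langle g,\dot w\rangle\qquad\text{for all }\xi\text{ and all }g\in\mathcal G(w;\xi).$$
*Hence $\frac{d}{dt}\mathcal L(w)=-\|\dot w\|^2$ along gradient flows. Also, $\partial\mathcal L(w)\subseteq\mathcal G(w)$.*

*Proof.* The derivative of a real arc vanishes almost everywhere on its zero set. So for almost every $t$, each hidden entry satisfies either $Z\ne0$ and $\dot H=\sigma'(Z)\dot Z$, or $\dot Z=\dot H=0$. Thus $\langle G_l,\dot H_l\rangle=\langle B_l,\dot Z_l\rangle$, and

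$$\langle B_l,\dot Z_l\rangle=\langle B_lH_{l-1}^\top,\dot W_l\rangle+\langle B_{l-1},\dot Z_{l-1}\rangle,$$

where the last term is absent for $l=1$. Summing over $l$ proves the identity.

Outside a null set of weights, each hidden preactivation is nonzero or locally identically zero. There $\nabla\mathcal L$ is given by a backward pass with $B_l=S_l\odot G_l$, where $S_l$ has entries in $\{\alpha,1\}$. A limit of such gradients at $w$ lies in $\mathcal G(w)$, as one sees along a subsequence with constant $S_l$. The set $\mathcal G(w)$ is affine, so it contains the convex hull of these limits. ∎

**Proof of Lemma 5.2.** Fix a backward pass that produces $g$. For each hidden layer, let

$$F_l=[Z_l,H_l,G_l,B_l]\in\mathbb R^{m_l\times4n},$$

with rows $f_j$. The matrix $F_l^\top F_l=\sum_jf_j^\top f_j$ lies in the space of symmetric $4n\times4n$ matrices, which has dimension $m_*$. By Carathéodory's theorem for cones,

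$$F_l^\top F_l=\sum_{k\le m_*}t_k\,f_{j_k}^\top f_{j_k}\qquad\text{with }t_k\ge0.$$

Let $F_l'=[Z_l',H_l',G_l',B_l']$ have rows $\sqrt{t_k}\,f_{j_k}$. By positive homogeneity, $H_l'=\sigma(Z_l')$, and the entrywise condition in (2) holds for the primed matrices.

The matrices $F_l$ and $F_l'$ have equal Gram matrices. So there is a linear map $U_l$ with $U_lF_l=F_l'$, such that $U_l^\top U_l$ is the orthogonal projection onto the column space of $F_l$. Put $U_L=1$,  $H_0'=U_0X$, $Z_L'=Z_L$ and $B_L'=B_L$. Define

$$\Pi(z_1,\dots,z_L)=(U_lz_lU_{l-1}^\top)_{l\le L}.$$

For $W_l'=U_lW_lU_{l-1}^\top$, we obtain

$$W_l'H_{l-1}'=U_lW_lH_{l-1}=Z_l',\qquad W_{l+1}'^\top B_{l+1}'=U_lW_{l+1}^\top B_{l+1}=G_l'.$$

The primed matrices are therefore the forward pass and a backward pass of $\Pi w$. The outputs are unchanged, and the resulting gradient is $(B_l'H_{l-1}'^\top)_l=\Pi g$.

The projections $U_l^\top U_l$ fix $B_l$ and $H_l$. Hence $\Pi^*\Pi g=g$, which gives the inner product identity. Finally, each $U_lz_lU_{l-1}^\top$ has rank at most $4n$, and neither its spectral norm nor its Frobenius norm exceeds that of $z_l$. ∎

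With the convention $\inf\emptyset=\infty$, define

$$\psi_R(c)=\inf\{\|g\|:\ \|\omega\|\le R,\ \mathcal L(\omega)=c,\ g\in\mathcal G(\omega)\}.$$

**Lemma A.2.** *We have $\int_{\mathbb R}dc/\psi_R(c)\le CR$.*

*Proof.* Let $\eta>0$. Wherever $\psi_R<\infty$, use (O1) to choose an admissible pair $(\omega(c),g(c))$ with $\|g\|\le\psi_R+\eta$. Differentiating $\mathcal L(\omega(c))=c$ gives, almost everywhere,

$$1=\langle g,\omega'\rangle\le(\psi_R+\eta)\|\omega'\|.$$

Integrate, apply (1), and let $\eta\downarrow0$. ∎

## Appendix B. Proofs Omitted from Section 5.1

### B.1 Proof of Theorem 5.1(i)

Put $c(t)=\mathcal L(w(t))$. If $\rho(w(t))\le R$, then Lemma 5.2 gives $\|\dot w\|\ge\psi_{\kappa R}(c(t))$. Since $\dot c=-\|\dot w\|^2$, a monotone change of variables yields

$$\int_{t_1}^{t_2}\mathbf 1_{\rho(w)\le R}\,\|\dot w\|\,dt\le\int_{c(t_2)}^{c(t_1)}\frac{dc}{\psi_{\kappa R}(c)}.\tag{3}$$

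Now apply Lemma A.2. ∎

### B.2 Proof of Theorem 5.1(ii)

Put $r=\|w-\bar w\|$, so that $\rho(w)\le r+\delta$. By part (i), the times with $r\le\delta$ contribute at most $C$ to the length. From now on, $r>\delta$.

**Step 1: States.** A *state* is a tuple $(s,u,\zeta,g)$ of the following form.

- The number $s$ satisfies $s>\ln\delta$.
- The unit vector $u=(u_0,u_1)$ consists of a real number $u_0$ and a reference weight vector $u_1$.
- The reference weight vector $\zeta$ satisfies $\|\zeta\|\le\kappa$.
- The vector $g$ lies in $\mathcal G(\omega)$, where $\omega=e^su_1+\delta\zeta$.

To a state we associate $\gamma=(u,\zeta)$ and

$$c=\mathcal L(\omega),\quad v=e^s\|g\|,\quad a=e^s\langle g,u_1\rangle,\quad b=\sqrt{v^2-a^2},\quad\beta=b+\delta e^{-s}v.$$

Thus $b$ is the norm of the part of $e^s(0,g)$ orthogonal to $u$. Along a definable curve of states we have $u'\perp u$, so Lemma A.1 gives

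$$|c'-as'|\le\beta\,\|\gamma'\|\qquad\text{almost everywhere.}\tag{4}$$

At almost every time, apply Lemma 5.2 to $w$ and $-\dot w$. This produces a state with

$$s=\ln r,\quad u_1=\Pi(w-\bar w)/r,\quad u_0=\sqrt{1-\|u_1\|^2},\quad\zeta=\Pi\bar w/\delta,\quad g=-\Pi\dot w.$$

It has $c=\mathcal L(w)$, $v=r\|\dot w\|$ and $a=-\langle\dot w,w-\bar w\rangle$. Only these scalars are used along the flow, so $\Pi$ need not be chosen measurably. With $d\tau=dt/r^2$,

$$\frac{ds}{d\tau}=-a,\qquad\frac{dc}{d\tau}=-v^2,\qquad\Big\|\frac{d}{d\tau}\frac{w-\bar w}{r}\Big\|=b.\tag{5}$$

We must show that $\int b\,d\tau\le C$.

Call a uniformly definable function $\lambda:(\ln\delta,\infty)\to[0,\infty]$ *summable* if $\int\min(\lambda,1)\,ds\le C$. Functions defined on a subset are extended by zero. For example, $\delta e^{-s}$ is summable.

We have $v\,d\tau=\|\dot w\|\,dt/r$. By part (i), its integral over the times with $s\in[j,j+1]$ is at most $C$, for every integer $j$. So by (1), every summable $\lambda$ satisfies

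$$\int\min(\lambda(s),1)\,v\,d\tau\le C.\tag{6}$$

Since $b\le v$, we may discard boundedly many values of $s$. We may also discard all $s$ at which a summable function exceeds a fixed positive constant.

**Step 2: Cells.** Let $\Omega$ be the set of pairs $(s,c)$ attained by states, and let $\beta_0(s,c)$ be the infimum of $\beta$ over those states.

Fix $s$ and $\eta>0$, and choose states with $\beta\le\beta_0+\eta$. Then (4) gives $1\le(\beta_0+\eta)\|\partial_c\gamma\|$. As in Lemma A.2, $\int dc/\beta_0\le C$. Hence $\{\beta_0=0\}$ has empty interior.

On $\{\beta_0>0\}$, choose states with $\beta\le2\beta_0$. By (O2), partition $\Omega$ into boundedly many cells such that on each band:

- $\beta_0$ is positive and continuous;
- the chosen $\gamma$ is $C^2$;
- one signed coordinate $\phi^0=\pm\gamma_i$ satisfies $\partial_c\phi^0=\max_j|\partial_c\gamma_j|$.

It suffices to bound $\int b\,d\tau$ over the times when $(s,c)$ lies in one given cell. Points and vertical intervals are discarded.

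**Step 3: Graphs.** Consider a cell $c=c_0(s)$. Let $\lambda_1(s)$ be the infimum of the constants $k\ge0$ such that $|c_0'-a|\le k\beta$ for all states over $(s,c_0(s))$.

Where $\lambda_1>0$, choose a state that violates this inequality with $k=\frac12\min(\lambda_1,1)$. Then (4) gives $\min(\lambda_1,1)\le2\|\gamma'\|$ almost everywhere. By (1), the function $\lambda=\lambda_1+\delta e^{-s}$ is summable.

At almost every time spent on the graph, (5) gives $v^2=ac_0'$. When $\lambda\le1$, it follows that

$$b^2=a(c_0'-a)\le\lambda v(b+\lambda v).$$

Thus $b\le2\min(\lambda,1)v$, and (6) bounds the contribution of this cell.

**Step 4: A coordinate on each band.** On a band, (4) gives $1\le2\beta_0\|\partial_c\gamma\|\le C\beta_0\,\partial_c\phi^0$. Let $\phi^-(s)<\phi^+(s)$ be the limits of $\phi^0$ at the two ends of the vertical section. Split the base at boundedly many points so that these limits are $C^2$. Over each resulting interval $I$, put

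$$\phi=\frac{\phi^0-\phi^-}{\phi^+-\phi^-}.$$

The map $(s,c)\mapsto(s,\phi)$ is a $C^2$ diffeomorphism of the band onto $I\times(0,1)$. Since $\gamma$ is bounded, every state over the band satisfies

$$\beta\,\phi_c\ge1/C.\tag{7}$$

Let $\lambda_1(s)$ now be the supremum of $|\phi_s+a\phi_c|/(\beta\phi_c)$ over the states over the band with the given $s$. Choose states at which this ratio is at least $\frac12\min(\lambda_1,1)$. Along this choice, (4) and (7) give

$$\frac{|\phi_s+a\phi_c|}{\beta\phi_c}\le C\Big|\frac{d}{ds}\phi(s,c(s))\Big|+\|\gamma'(s)\|.$$

So $\lambda=\lambda_1+\delta e^{-s}$ is summable by (1). After discarding and splitting, we may assume that $\lambda$ is $C^1$ and $0<\lambda\le1/16$ on $I$. Every state over the band then satisfies

$$|\phi_s+a\phi_c|\le\lambda\beta\phi_c,\qquad\beta\le b+\lambda v,\qquad\lambda\beta\le v/8.\tag{8}$$

**Step 5: A differential inequality.** While the flow is in the band, (5) and (8) give

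$$\frac{d\phi}{d\tau}=-a(\phi_s+a\phi_c)-b^2\phi_c\le\phi_c\,(\lambda vb+\lambda^2v^2-b^2).\tag{9}$$

The factor $\phi_c$ may be arbitrarily large. We damp it with the weight

$$\mu=(1+\lambda^2\phi_s^2)^{-1/2}.$$

*Case 1: $b\ge2\lambda v$.* Here (9) gives $d\phi/d\tau\le-\phi_cb^2/4$. By (8), $|\phi_s|\le2v\phi_c$. Together with (7), this yields

$$\frac1{\mu\phi_c}\le\frac{1+\lambda|\phi_s|}{\phi_c}\le C\beta+2\lambda v\le Cb.$$

Hence $b\le-C\mu\,d\phi/d\tau$.

*Case 2: $b<2\lambda v$.* Here $|a|\ge7v/8$, so (8) gives $|\phi_s|\ge v\phi_c/2$. Therefore $\mu\phi_c\le2/(\lambda v)$, and (9) gives $\mu\,d\phi/d\tau\le6\lambda v$.

In both cases, for uniform constants $C_1$ and $C_2$,

$$b\le-C_1\,\mu\,\frac{d\phi}{d\tau}+C_2\,\lambda v.\tag{10}$$

**Step 6: Integration.** Regard $\mu$ as a $C^1$ function $\mu(s,z)$ on $I\times(0,1)$, where $z=\phi$. Let

$$\lambda_2(s)=\sup_z\frac{|\mu_s|}{1+|\mu_z|}.$$

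Along any definable choice $z(s)$, this ratio is at most $|\frac{d}{ds}\mu(s,z(s))|+|z'(s)|$. As before, $\lambda_2$ is summable, and we may assume that $\lambda_2\le1$ on $I$. By (1),

$$\int_0^1|\mu_s(s,z)|\,dz\le C\lambda_2(s).\tag{11}$$

Extend $\phi$ to $I\times\mathbb R$ by $0$ below the band and $1$ above it. The extension is continuous, because $\phi$ increases in $c$ from $0$ to $1$ and is continuous inside the band. Let $\chi:(0,1)\to[0,1]$ be continuous with compact support, and define

$$\Phi(s,c)=\int_0^{\phi(s,c)}\chi(z)\,\mu(s,z)\,dz.$$

Near any point outside the band, $\Phi$ equals either $0$ or $\int_0^1\chi\mu\,dz$. So $\Phi$ is $C^1$ on $I\times\mathbb R$, with values in $[0,1]$.

Let $\theta(s)=\min\{1,(\operatorname{dist}(s,\mathbb R\setminus I)-1)_+\}$, and let $E$ be the part of $I$ within distance $2$ of its finite endpoints. The product $\theta\Phi$, extended by zero, is an arc along the flow. By (11) and $|ds/d\tau|\le v$,

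$$\Big|\frac{d}{d\tau}(\theta\Phi)-\theta\,\chi(\phi)\,\mu\,\frac{d\phi}{d\tau}\Big|\le(C\lambda_2+\mathbf 1_E)\,\mathbf 1_I\,v,$$

where the second term on the left is zero outside the band.

Multiply (10) by $\theta\chi(\phi)$ and integrate over any compact time interval. Since $0\le\theta\Phi\le1$, the last display and (6) give $\int\theta\chi(\phi)\,b\,d\tau\le C$. The constant depends on neither $\chi$ nor the time interval, so we may let $\chi\uparrow1$. The remaining times in the band have $s\in E$, and they contribute at most $C$ by (6). Summing over the cells finishes the proof. ∎

### B.3 Proof of Corollary 5.3

Up to time $t$ we have $\rho(w)\le2M(t)$, so the path has length at most $CM(t)$. Each $\dot W_l$ has rank at most $n$. Hence $\Delta_l(t)$ has nuclear norm at most $CM(t)$. Its best approximation of rank $k=\lceil C^2/\epsilon^2\rceil$ then has Frobenius error at most $\epsilon M(t)$.

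Put $\tilde r=\max\{\|\Delta\|,\delta\}$. By Theorem 5.1(ii), time splits into at most $1+C/\epsilon$ intervals, on each of which $\Delta/\tilde r$ moves by at most $\epsilon$. In the $i$th interval, choose $t_i$ at which $\tilde r/M$ is at least half of its supremum over that interval.

Let $P_l$ project onto the span, over all $i$, of the column spaces of the approximants of $\Delta_l(t_i)$ and the row spaces of those of $\Delta_{l+1}(t_i)$. Its rank is at most $C/\epsilon^3$. For $t$ in the $i$th interval,

$$\|\Delta_l(t)-P_l\Delta_l(t)P_{l-1}\|\le\tilde r(t)\Big(\epsilon+\frac{\epsilon M(t_i)}{\tilde r(t_i)}\Big)\le3\epsilon M(t).$$

Replace $\epsilon$ by $\epsilon/3$. ∎

## Appendix C. Proofs Omitted from Section 5.2

### C.1 Proof of Theorem 5.4

**The levels.** Define

$$\nu(c)=\inf\{(1+\|\omega\|)\|g\|:\ \mathcal L(\omega)=c,\ g\in\mathcal G(\omega)\}.$$

Suppose $\nu(c)=0$. We claim that $(1+R)\psi_R(c)\to0$ as $R\to\infty$. If a minimizing sequence has a bounded subsequence, then $\psi_R(c)=0$ for large $R$. Otherwise, the product tends to zero along $R_j=\|\omega_j\|\to\infty$, and its limit exists by definability.

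Lemma A.2 gives $\int dc/((1+R)\psi_R)\le C$. By Fatou's lemma, $\{\nu=0\}$ is a null set. So by (O2), $\nu$ is locally bounded away from zero outside a set of at most $N$ points.

Let $\mathcal V$ be the set of points at which $\nu$ is not locally bounded away from zero. Lemma 5.2 gives, at every width,

$$(1+\kappa\rho(w))\,\|g\|\ge\nu(\mathcal L(w))\qquad\text{for all }g\in\mathcal G(w).\tag{12}$$

In particular, all Clarke critical values lie in $\mathcal V$.

If $\rho(w(0))\le1$, then $|\mathcal H_i(w(0))|\le\|x_i\|$. The loss therefore stays in an interval $[0,\bar c]$ determined by the data. By compactness, there is $\nu_\epsilon>0$ such that $\nu(\mathcal L(w))\ge\nu_\epsilon$ during all transitions.

**Part (i).** Use the states of Appendix B with $\bar w=w(0)$ and $\delta=1$. For $R>1$, let $\Gamma_R(c)\in[0,1]$ be the supremum of $|a|/v$ over states with loss $c$, $e^s\ge R$ and $v>0$. Set $\Gamma_R(c)=0$ if there are none.

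For each $c$, we have $\Gamma_R(c)\to0$ as $R\to\infty$. Otherwise, for some $\eta>0$, the set of $s$ admitting a state of loss $c$ with $|a|>\eta v$ is unbounded. Being definable, it contains a half-line. Choose such states definably along it. Then (4) gives

$$\eta v<|a|\le2v\|\gamma'\|$$

almost everywhere on the half-line, which contradicts (1).

During a transition with $r\ge R$, inequality (12) gives $v=r\|\dot w\|\ge\nu_\epsilon/(3\kappa)$. By (5),

$$\Big|\frac{d}{dt}\ln r\Big|\le\Gamma_R(c)\frac{|\dot c|}{v}\le\frac{3\kappa}{\nu_\epsilon}\,\Gamma_R(c)\,|\dot c|.$$

By dominated convergence, we can choose $R$ such that $\frac{3\kappa}{\nu_\epsilon}\int_0^{\bar c}\Gamma_R\le\ln2$. Then $r\le2\max\{r(t_0),R\}$ throughout the transition. Moreover,

$$-\dot c=\|\dot w\|^2\ge\frac{\nu_\epsilon^2}{(1+\kappa(1+r))^2}.\tag{13}$$

The loss drops by at most $\bar c$, so this bounds the duration as claimed. Since all transitions are finite for every $\epsilon$, the limiting loss lies in $\mathcal V$.

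**Part (ii).** Apply part (i) with a tolerance $\epsilon'$ small enough that the plateaus are disjoint, and let $K'$ be its constant. Within $[0,T]$, the Cauchy–Schwarz inequality shows that each plateau increases $r$ by at most $\sqrt{2\epsilon'T}$. Each transition takes $r$ to at most $2r+K'$. Hence

$$\max_{t\le T}r(t)\le2^{N+1}\big((N+1)K'+N\sqrt{2\epsilon'T}\big).$$

As $\epsilon'$ is arbitrary,

$$\max_{t\le T}r(t)^2=o(T),\tag{14}$$

uniformly over widths and flows. By (13), the time spent in $\epsilon$-transitions before $T$ is at most $\bar c\,\nu_\epsilon^{-2}\max_{t\le T}(1+\kappa(1+r))^2=o(T)$. Enlarging $K$ gives (ii).

**Part (iii).** By (3), we may take

$$\Psi_R(\epsilon)=\max_{c_*\in\mathcal V}\int_{c_*-\epsilon}^{c_*+\epsilon}\frac{dc}{\psi_{\kappa R}(c)}.$$

This tends to zero with $\epsilon$ by Lemma A.2. ∎

### C.2 Proof of Corollary 5.5

The rescaled losses are bounded and non-increasing, so Helly's theorem gives a pointwise limit $f$ along a subsequence. By Theorem 5.4(ii), $f\in\mathcal V$ almost everywhere. Being monotone, $f$ has at most $N$ steps.

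For (a), suppose $\rho(w)\le1$. Then $|\dot c|\le K_0\rho(w)^{L-1}\|\dot w\|$, where $K_0$ is independent of the widths. Since $|\dot c|=\|\dot w\|^2$, we get $\frac{d}{dt}\rho(w)\le K_0\rho(w)^{L-1}$. So $\rho(w_j)\to0$ uniformly on $[0,t_1T_j]$, for some $t_1>0$.

For (b), let $J$ be a nondegenerate compact interval in the step that contains $t_0$. For every $\epsilon$, the interval $T_jJ$ lies in one plateau once $j$ is large. Choose $R>1+\sup_j\rho(w_j(T_jt_0))$. If $\Psi_R(\epsilon)<1$, then Theorem 5.4(iii) keeps $\rho(w_j)\le R$ on $T_jJ$ and bounds the distance traveled by $\Psi_R(\epsilon)$.

Finally, the mean of $\|\dot w_j\|^2$ over $T_jJ$ tends to zero. The last claim follows because the Clarke subdifferential has a closed graph. ∎

## Appendix D. Proof of Theorem 5.6

Let $\Lambda\subset\mathbb R^n\times\mathbb R^n$ be the set of limits of pairs $(\mathcal H(\omega_j),\xi_j)$ for which there are $g_j\in\mathcal G(\omega_j;\xi_j)$ with $(1+\|\omega_j\|)\|g_j\|\to0$. This set is closed, definable, invariant under scaling of $\xi$, and independent of $y$.

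**Lemma D.1.** *Along every definable $C^1$ curve $(p(z),\xi(z))$ in $\Lambda$, we have $\langle\xi,p'\rangle=0$. Consequently, $\dim\Lambda\le n$.*

*Proof.* Restrict $z$ to a compact interval $J$. Let $d_R(z)$ be the infimum of

$$\|\mathcal H(\omega)-p(z)\|+\|\tilde\xi-\xi(z)\|+(1+R)\|g\|$$

over $\|\omega\|\le R$, $\tilde\xi\in\mathbb R^n$ and $g\in\mathcal G(\omega;\tilde\xi)$. The dichotomy used at the start of Appendix C.1 shows that $d_R(z)\to0$ as $R\to\infty$, for each $z$.

Fix $\eta\in(0,1)$, and let $J_R=\{z\in J:d_R(z)<\eta\}$. The measure of $J\setminus J_R$ tends to zero. On $J_R$, choose $(\omega,\tilde\xi,g)$ definably so that the displayed sum is below $\eta$, and put $h=\mathcal H(\omega)$. By Lemma A.1,

$$\langle\xi,p'\rangle=\langle g,\omega'\rangle+\langle\xi-\tilde\xi,h'\rangle+\langle\xi,(p-h)'\rangle$$

almost everywhere on $J_R$.

The integrals of the first two terms over $J_R$ are $O(\eta)$ by (1). For the third term, integrate by parts on the boundedly many intervals where $h$ is $C^1$, which again gives $O(\eta)$. These bounds are uniform in $R$ and $\eta$. Letting $R\to\infty$ and then $\eta\to0$ shows that $\int_J\langle\xi,p'\rangle=0$. Since $J$ is arbitrary, the first claim follows.

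The form $\sum_i\xi_i\,dp_i$ therefore vanishes on each cell of a $C^2$ cell decomposition of $\Lambda$. So does its exterior derivative, the standard symplectic form on $\mathbb R^{2n}$. Every cell thus has dimension at most $n$. ∎

**Part (i).** Let $\mathcal P_0(y)=\{p:(p,p-y)\in\Lambda\}$. Since $\dim\Lambda\le n$, this set is finite for all $y$ outside a definable set of dimension below $n$. After enlarging that exceptional set, the elements of $\mathcal P_0(y)$ are locally given by distinct definable $C^1$ maps $p_k(y)$.

Lemma D.1 gives $Dp_k^\top(p_k-y)=0$. Hence

$$\nabla_y\tfrac12\|p_k(y)-y\|^2=y-p_k(y).$$

Distinct branches have distinct gradients, so their losses coincide only on a null set. Thus, for almost every $y$, the loss is injective on $\mathcal P_0(y)$. Let $\mathcal P$ consist of the elements of $\mathcal P_0(y)$ whose loss lies in $\mathcal V$.

Take any sequence with bounded loss, $g_j\in\mathcal G(\omega_j)$ and $(1+\|\omega_j\|)\|g_j\|\to0$. Its predictions are bounded, and all their limit points lie in $\mathcal P$. In particular, every level in $\mathcal V$ is attained on $\mathcal P$.

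By the same observation and Lemma 5.2, for every $\epsilon>0$ there is $\nu'>0$ such that, at every width,

$$(1+\kappa\rho(w))\|g\|\ge\nu'\quad\text{whenever }\mathcal L(w)\le\bar c,\ \operatorname{dist}(\mathcal H(w),\mathcal P)\ge\epsilon,\ g\in\mathcal G(w).$$

The time spent at such points before $T$ is at most $\bar c\,\nu'^{-2}\max_{t\le T}(1+\kappa\rho(w))^2$. By (14), this is uniformly $o(T)$.

**Part (ii).** Since $\Lambda$ is a cone in $\xi$, the set $\Lambda\cap\{\|\xi\|=1\}$ has dimension at most $n-1$. Its projection $\Sigma$ to the first factor is therefore null.

Fix $y\notin\Sigma$. There is $\eta_0>0$ such that

$$(1+\|\omega\|)\|g\|\ge\eta_0\|\xi\|\quad\text{whenever }\|\mathcal H(\omega)-y\|\le\eta_0,\ g\in\mathcal G(\omega;\xi).$$

Otherwise, normalizing $\xi$ and passing to a limit would put $y$ in $\Sigma$. By Lemma 5.2, once $c=\mathcal L(w)\le\eta_0^2/2$, every gradient flow satisfies

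$$(1+\kappa\rho(w))\|\dot w\|\ge\eta_0\sqrt{2c}.\tag{15}$$

If $c$ reaches zero, the flow is constant from then on. While $c>0$,

$$\frac{d}{dt}\ln(1+\kappa\rho(w))\le\frac{\kappa\|\dot w\|}{1+\kappa\rho(w)}\le\frac{\kappa|\dot c|}{\eta_0\sqrt{2c}}.$$

The right side has integral at most $\kappa$. Hence $1+\kappa\rho(w(t))\le\kappa e^\kappa(1+\rho(w(t_0)))$ for all $t\ge t_0$. Substituting in (15) gives the stated decay, with $\eta=\min\{\eta_0^2/2,\ 2\eta_0^2(\kappa e^\kappa)^{-2}\}$. The weights converge by Theorem 5.1(i). ∎

## Appendix E. Proof of Proposition 5.7

The proofs of the three theorems use finiteness of the trained network's widths only through the chain rule of Lemma A.1 and through Lemma 5.2. We check both.

An arc in $L^2(\mu_l)$ has a jointly measurable representative that is an arc in $t$ at $\mu_l$-almost every neuron, with the same derivative. Apply this to the columns of $Z_l$. By Fubini's theorem, for almost every $t$, the entrywise alternative in the proof of Lemma A.1 holds at almost every neuron. The chain rule follows as before.

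In Lemma 5.2, the Gram matrix becomes $\int f_j^\top f_j\,d\mu_l(j)$. The integral of an integrable map into $\mathbb R^{m_*}$ is a non-negative combination of at most $m_*$ of its values, which may be taken on any given set of full measure (Bayer & Teichmann, 2006). Take the set on which the forward and backward entrywise relations hold. The construction of $F_l'$, $U_l$ and $\Pi$ is then unchanged. ∎
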